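\documentclass[11pt]{article}

\usepackage{fullpage,latexsym,amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]
{\noindent{\bf #1. }}
{\hfill$\Box$\par\medskip}

\SetAlgorithmName{Protocol}{Protocol}{List of protocols}

\begin{document}

\title{Getting almost all the bits when two parties can each get any one}
\author{Claude}
\date{Autonomous unpublished manuscript}
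\maketitle

\begin{abstract}
Lin and de Wolf showed that if any one bit of a classical string can be read from a quantum state, then a single measurement reads most of the bits. Can such a measurement be found from the one-bit decoders alone, and does there have to be a classical string at all? We show that it is enough for a second party to be able to answer the same queries. For every finite-dimensional state of Alice, Bob and Charlie, Bob has one measurement that predicts every observable of Alice. Its mean squared error is at most 5 times the sum of the errors that Bob and Charlie could achieve for that observable alone, plus an arbitrarily small additive term. The dimension and the number of observables do not enter.

We give three consequences. First, from $n$ explicit $d\times d$ observables of norm at most~1 we construct a single-copy measurement that estimates their means on every state, with average squared error at most 9 times their average variance plus~$\delta$. The construction takes arithmetic time polynomial in $n$, $1/\delta$ and the dimension~$d$ (not the number of qubits). Second, for two-body product observables the quantum de Finetti theorem holds with error $O(1/k)$ in every finite dimension. Third, adding a player who is asked a copy of one question makes any two-player game sound against entanglement, up to a factor 21 in the rejection probability. Constant-gap NP-hardness of entangled three-player games and $\mathrm{NEXP}\subseteq\mathrm{MIP}^*$ then follow directly from their classical counterparts.
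\end{abstract}

\section{Introduction}

\subsection{Random access with and without a classical string}

A \emph{quantum random access code} (QRAC)~\cite{ANTV} stores a string $x\in\{0,1\}^n$ in a quantum state~$\rho_x$. Each bit $x_i$ has its own measurement, which returns it with probability at least $p>1/2$. These $n$ measurements need not commute, and performing one may spoil the others. Lin and de Wolf~\cite{LdW} proved that the damage is limited: some single measurement of $\rho_x$ outputs a string at expected Hamming distance at most $2p(1-p)n$ from~$x$. For a known distribution on $x$ the Pretty Good Measurement (PGM) achieves this, and the minimax theorem then gives a measurement that works for all~$x$.

That argument leans on the string. The PGM has an outcome for each $x$ and is built from all the states~$\rho_x$. This raises two questions.

The first is algorithmic. If we are given only the $n$ decoders, can we find a good joint measurement without going through all $2^n$ strings?

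The second is whether $x$ is needed at all. Suppose the database, held by Alice, is itself quantum. She has $n$ measurements that do not commute, and Bob can predict the result of whichever one she performs. This alone gives no joint measurement. If the two share an EPR pair, then Bob can predict either Pauli $X$ or Pauli $Z$ perfectly, but no one measurement of his predicts both. So some hypothesis has to replace the classical string. A classical string can be copied to any number of parties. We will assume only that \emph{one} further party, Charlie, can also predict Alice's result.

If all predictions are perfect, it is well known that Alice's measurements commute on the state. The difficulty is to tolerate a small constant error. Kempe, Kobayashi, Matsumoto, Toner and Vidick~\cite{KKMTV} met this problem when they tried to protect multi-prover games against entanglement. They perform the $n$ measurements one after another, which loses a factor polynomial in~$n$. Quantum de Finetti theorems~\cite{CKMR,BCY,BH} give another route, but they need many parties. Their number grows with the dimension, unless the parties' queries are independent.

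\subsection{Our results: one measurement for all queries}

Our main result (Section~\ref{sec:tree}) is that Charlie's presence is enough. Take any state $\rho_{ABC}$ of three finite-dimensional systems and any $\eta>0$. Then Bob has a measurement, depending only on $\rho_{BC}$ and~$\eta$, with the following property.
\begin{quote}
Let Alice perform any measurement with finitely many answers. Suppose that Bob and Charlie, if told which measurement it is, could predict her answer with error probabilities $\eps_B$ and $\eps_C$. Then Bob can predict her answer from the outcome of his fixed measurement with error probability at most $10(\eps_B+\eps_C)+\eta$.
\end{quote}
If Alice and Charlie both hold $x$, this is the average-case theorem of~\cite{LdW} with a worse constant. We derive it from a statement about mean squared error, in which the constant is~5. That constant cannot be lowered below~2.

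The measurement has a short description. The Petz map~\cite{Petz}, which is the channel version of the PGM~\cite{BK}, lets Bob turn his system into two systems whose joint state is that of Bob and Charlie. Each of the two has Bob's original marginal, so he can split each of them again, and grow a binary tree. Every split weakens the signal, and after $t$ levels it may have decayed like $\lambda^t$ for some $\lambda$ slightly below~1. But there are now $2^t$ leaves. If $2\lambda^2>1$, then their average, scaled up by $\lambda^{-t}$, recovers the signal with only a constant factor more noise than one split adds. The cost of measuring the leaves depends on the dimension, but it vanishes as $t$ grows.

The estimator is that of Kesten and Stigum~\cite{KS}, familiar from broadcasting on trees~\cite{EKPS}. Li and Winter~\cite{LW} iterated recovery maps to create many-party extensions of a state, with errors that add up from step to step. Trees of quantum channels have also been studied as models of quantum Darwinism~\cite{FC}. To our knowledge the combination used here, and the resulting dimension-free bound, are new.

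In Section~\ref{sec:alg} we use this result to answer the algorithmic question for observables given as explicit $d\times d$ matrices of norm at most~1. In arithmetic time polynomial in $n$, $d$ and $1/\delta$ we construct a single-copy measurement that estimates all $n$ means of any state. Its average squared error is at most 9 times the average variance, plus~$\delta$. The argument of~\cite{LdW}, combined with the mean-squared-error bound for the PGM~\cite{MLW} as in~\cite[Section~2.4]{GPSTW}, gives such a measurement with 2 in place of~9. However, it does so only by a minimax argument over measurements with exponentially many outcomes. Li~\cite{Li} recently gave circuits of size polynomial in $n$ and the number of \emph{qubits}, which reach a comparable error from $O(\log^2 n)$ copies. We use one copy, but our time is polynomial in the dimension, so neither result implies the other.

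In Section~\ref{sec:definetti} we prove a de Finetti theorem with no dimension factor. For any permutation-invariant state of $k$ finite-dimensional systems, one mixture of i.i.d.\ states matches all two-body product observables of norm at most~1 to within $O(1/k)$. This rate is optimal even classically. In trace distance a dependence on the dimension $d$ is unavoidable~\cite{CKMR}. The bounds of~\cite{BCY,BH} cover a larger class of tests than ours, and give $O(\sqrt{(\log d)/k})$ for product observables.

In Section~\ref{sec:games} we return to the construction of~\cite{KKMTV}, which adds to a two-player game a third player who must repeat one of the answers. We show that it preserves the rejection probability against (finite-dimensional) entangled players up to a factor~21, for every game. This replaces their polynomial loss by a constant. Ito and Vidick~\cite{IV} proved $\mathrm{NEXP}\subseteq\mathrm{MIP}^*$ through an analysis of the multilinearity test against entangled provers. Constant-gap NP-hardness for three players was claimed in~\cite{Vidick} through a low-degree test. A mistake was later found in that analysis, and the replacement in~\cite{JNVWY} has weaker parameters. We obtain both statements by using the classical theorems as black boxes.

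\section{Preliminaries}

All Hilbert spaces are finite-dimensional. An observable is a Hermitian matrix, $\|\cdot\|$ without a subscript is the operator norm, and $\Var_\sigma(O)=\Tr(\sigma O^2)-\Tr(\sigma O)^2$. For a channel $S$ we write $S^\dagger$ for its adjoint, so that $\Tr(S(\sigma)f)=\Tr(\sigma S^\dagger(f))$.

\subsection{Prediction error}

Let Alice and Bob share $\rho_{AB}$. Alice measures an observable $O$ in its eigenbasis. Bob applies a POVM $Q=\{Q_z\}$ and announces a real number $Y=Y(z)$. His \emph{moment operators} are $Y^{(1)}=\sum_z Y(z)Q_z$ and $Y^{(2)}=\sum_z Y(z)^2Q_z$, and his mean squared error is
\begin{equation}\label{eq:error}
\E(O-Y)^2=\Tr(\rho_AO^2)-2\Tr\big(\rho_{AB}(O\otimes Y^{(1)})\big)+\Tr(\rho_BY^{(2)}).
\end{equation}
Since $Y^{(2)}\geq (Y^{(1)})^2$, measuring the observable $Y^{(1)}$ instead would be at least as good~\cite{Personick}. Hence the first quantity below is the least error of any measurement tailored to~$O$.

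\begin{definition}
For a state $\rho_{AB}$, an observable $O$ on $A$ and a POVM $Q$ on $B$, let
\[
\mse(O|B)=\min_{f}\Tr\big(\rho_{AB}(O\otimes I-I\otimes f)^2\big),\qquad
\mse(O|Q)=\min_{Y}\E(O-Y(z))^2,
\]
where $f$ ranges over observables on $B$ and $Y$ over real functions of the outcome of~$Q$.
\end{definition}

The best $Y(z)$ is the conditional mean of~$O$. So $\mse(O|Q)=\E_z\Var_{\rho_A^z}(O)$, where $\rho_A^z$ is Alice's state given the outcome~$z$.

\subsection{The inner product behind the pretty good measurement}

For a state $\rho$ and observables $f,g$, define the KMS form
\[
\ip{f}{g}_\rho=\Tr(\rho^{1/2}f\rho^{1/2}g),\qquad \|f\|_\rho^2=\ip{f}{f}_\rho .
\]
It is a real inner product when $\rho$ is invertible. In an eigenbasis of $\rho$, with eigenvalues $p_a$, we have $\|f\|_\rho^2=\sum_{a,b}\sqrt{p_ap_b}\,|f_{ab}|^2$. Therefore
\begin{equation}\label{eq:norms}
\lambda_{\min}(\rho)\Tr(f^2)\;\leq\;\|f\|_\rho^2\;\leq\;\Tr(\rho f^2).
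\end{equation}
If $\{Q_x\}$ is the PGM of an ensemble with average state $\rho$, then $\ip{Q_x}{Q_y}_\rho$ is the probability that $x$ is encoded and $y$ is output. This is why the form appears here.

\begin{fact}\label{fact:eig}
Let $T$ be a linear map on observables that preserves positivity and has $T(I)=I$. Then every real eigenvalue of $T$ lies in $[-1,1]$.
\end{fact}

Indeed, if $Tf=\lambda f$ and $\|f\|=1$, then $-I\leq f\leq I$ gives $-I\leq\lambda f\leq I$. The next lemma is a form of a standard monotonicity property of the KMS form. We include a proof.

\begin{lemma}\label{lem:corr}
If $\tau$ is a bipartite state with marginals $\alpha$ and $\beta$, then $\Tr(\tau(f\otimes g))\leq\|f\|_\alpha\|g\|_\beta$ for all observables $f,g$.
\end{lemma}

\begin{proof}
Both sides depend only on the compressions of $f$ and $g$ to the supports of $\alpha$ and $\beta$, so assume these are invertible. Let
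\[
Tg=\alpha^{-1/2}\Tr_2\big(\tau(I\otimes g)\big)\alpha^{-1/2},\qquad
T'f=\beta^{-1/2}\Tr_1\big(\tau(f\otimes I)\big)\beta^{-1/2}.
\]
Both maps preserve positivity and the identity, and $\ip{f}{Tg}_\alpha=\Tr(\tau(f\otimes g))=\ip{T'f}{g}_\beta$. So $T'$ is the adjoint of~$T$. By Fact~\ref{fact:eig} the self-adjoint map $T'T$ has eigenvalues at most~1, hence $\|Tg\|_\alpha\leq\|g\|_\beta$. Now apply Cauchy--Schwarz.
\end{proof}

\section{Using a tree of Petz maps to predict every observable}\label{sec:tree}

We first treat the case where Bob and Charlie are interchangeable.

\begin{theorem}\label{th:sym}
Let $\rho_{ABC}$ be invariant under exchanging $B$ and $C$, and let $\eta>0$. There is a POVM $Q$ on $B$, determined by $\rho_{BC}$ and $\eta$, such that for every observable $O$ on~$A$:
\[
\mse(O|Q)\leq 5\,\mse(O|B)+\eta\Tr(\rho_AO^2).
\]
\end{theorem}

Write $\rho=\rho_B$ and $\omega=\rho_{BC}$. We may restrict $B$ and $C$ to the support of~$\rho$, because compressing Bob's observable to that support does not increase his error. So assume that $\rho$ is an invertible $d\times d$ matrix.

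\paragraph{Splitting one system into two.}
For a $d\times d$ matrix $f$, let $\overline f=(f\otimes I+I\otimes f)/2$. Define the \emph{splitter}
\[
S(\sigma)=\omega^{1/2}\;\overline{\rho^{-1/2}\sigma\rho^{-1/2}}\;\omega^{1/2}.
\]
This is the average of the Petz maps that restore a lost $C$ and a lost~$B$. It is completely positive. It preserves the trace because $\Tr(\omega\overline f)=\Tr(\rho f)$, and it satisfies $S(\rho)=\omega$. Its output is invariant under the swap, so the two output systems see the same channel. We denote the adjoint of that channel by~$\Lambda$:
\[
\Lambda f=S^\dagger(f\otimes I)=S^\dagger(I\otimes f)=S^\dagger(\overline f).
\]

\begin{lemma}\label{lem:lambda}
For all observables $f,g$ we have $\Tr(\rho\,\Lambda f)=\Tr(\rho f)$ and $\ip{g}{\Lambda f}_\rho=\ip{\overline g}{\overline f}_\omega$. The map $\Lambda$ is self-adjoint for $\ip{\cdot}{\cdot}_\rho$, with eigenvalues in $[0,1]$.
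\end{lemma}

\begin{proof}
The first identity follows from $S(\rho)=\omega$. For the second,
\[
\ip{g}{\Lambda f}_\rho=\Tr\big(S(\rho^{1/2}g\rho^{1/2})\,\overline f\big)=\Tr(\omega^{1/2}\,\overline g\,\omega^{1/2}\,\overline f).
\]
The right-hand side is symmetric in $f$ and $g$, and nonnegative when $f=g$. Fact~\ref{fact:eig} bounds the eigenvalues by~1.
\end{proof}

\paragraph{The measurement.}
Bob iterates the splitter and then measures the leaves, as in Protocol~\ref{prot:tree}. Only the last step, which is classical, depends on what he wants to predict.

\begin{algorithm}[ht]
\caption{Tree measurement of depth $t$\label{prot:tree}}
\SetKwInOut{Spl}{Splitting}
\SetKwInOut{Mea}{Measuring}
\SetKwInOut{Est}{Estimating}
\Spl{apply $S$ to $B$, then to each of the two outputs, and so on for $t$ levels. This gives $2^t$ leaves.}
\Mea{embed each leaf $v$ into qubits, of total dimension $D\leq 2d$. Choose one of the $D^2$ Pauli matrices $P_v$ uniformly and independently, and measure it with outcome $b_v\in\{\pm1\}$.}
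\Est{for an observable $F$ (padded with zeros), output $Y_F=2^{-t}\sum_v D\Tr(FP_v)\,b_v$.}
\end{algorithm}

\begin{lemma}\label{lem:moments}
Let $F_j=\Lambda^{t-j}F$ for $0\leq j\leq t$. The moment operators of $Y_F$ are
\begin{equation}\label{eq:moments}
Y_F^{(1)}=F_0,\qquad
Y_F^{(2)}=2^{-t}D\Tr(F^2)\,I+\sum_{j=1}^t2^{-j}\,\Lambda^{j-1}S^\dagger(F_j\otimes F_j).
\end{equation}
With $K=2d/\lambda_{\min}(\rho)$, we have
\begin{equation}\label{eq:second}
\Tr(\rho\,Y_F^{(2)})\leq 2^{-t}K\|F\|_\rho^2+\sum_{j=1}^t2^{-j}\|F_j\|_\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $X_v=D\Tr(FP_v)b_v$. The Pauli expansion gives $F=\frac1D\sum_P\Tr(FP)P$ and $\sum_P\Tr(FP)^2=D\Tr(F^2)$. So on the leaf $v$, the variable $X_v$ has moment operators $F$ and $D\Tr(F^2)I$. Pulling an operator back along one edge of the tree applies~$\Lambda$, which gives $Y_F^{(1)}=\Lambda^tF$.

Next, $Y_F^2$ is the average of $X_uX_v$ over two independent uniform leaves $u,v$. They coincide with probability $2^{-t}$, which gives the first term of $Y_F^{(2)}$. For $1\leq j\leq t$, with probability $2^{-j}$ their last common ancestor has depth $j-1$. In that case the operator $F\otimes F$ on $u,v$ pulls back to $F_j\otimes F_j$ on the two children of this ancestor. It then pulls back to $S^\dagger(F_j\otimes F_j)$ on the ancestor, and to $\Lambda^{j-1}S^\dagger(F_j\otimes F_j)$ on the root. This proves Eq.~\eqref{eq:moments}.

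Finally, take the expectation in~$\rho$. Bound the first term by Eq.~\eqref{eq:norms}. For the others, Lemmas~\ref{lem:lambda} and~\ref{lem:corr} give
\[
\Tr\big(\rho\,\Lambda^{j-1}S^\dagger(F_j\otimes F_j)\big)=\Tr\big(\omega(F_j\otimes F_j)\big)\leq\|F_j\|_\rho^2 .
\]
\end{proof}

The dimension appears in Eq.~\eqref{eq:second} only in the term with the factor~$2^{-t}$.

\bigskip

\begin{proof}[Proof of Theorem~\ref{th:sym}]
Let $Q$ be the POVM of Protocol~\ref{prot:tree}, with the least depth $t\geq 0$ such that $K(25/32)^t\leq\eta$. Fix $O$, and put $s=\Tr(\rho_AO^2)$ and $e=\mse(O|B)$. Define the observable
\[
h=\rho^{-1/2}\Tr_A\big(\rho_{AB}(O\otimes I)\big)\rho^{-1/2},
\qquad\mbox{so that}\qquad
\ip{h}{g}_\rho=\Tr\big(\rho_{AB}(O\otimes g)\big)\ \mbox{ for all }g.
\]
(If $A$ is classical, $h$ is the first moment operator of the PGM's guess for $O$.) Decompose $h=\sum_\lambda h_\lambda$ into the eigenspaces of~$\Lambda$, and let $w_\lambda=\|h_\lambda\|_\rho^2$. We first show that most of the weight is on eigenvalues close to~1.

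By Eq.~\eqref{eq:norms}, the error of any observable $f$ of Bob is at least
$s-2\ip{h}{f}_\rho+\|f\|_\rho^2\geq s-\|h\|_\rho^2$. Hence
\begin{equation}\label{eq:mass}
\sum_\lambda w_\lambda\geq s-e .
\end{equation}
Now we use Charlie. By symmetry, $\ip{h}{g}_\rho=\Tr(\rho_{ABC}(O\otimes\overline g))$. Apply Lemma~\ref{lem:corr} across the cut between $A$ and $BC$, and then Eq.~\eqref{eq:norms} and Lemma~\ref{lem:lambda}:
\[
\ip{h}{g}_\rho\leq\|O\|_{\rho_A}\|\overline g\|_\omega\leq\sqrt{s\,\ip{g}{\Lambda g}_\rho}.
\]
Taking $g=h_0$ shows that $w_0=0$, so from now on sums are over $\lambda>0$. Taking $g=\sum_\lambda h_\lambda/\lambda$, for which $\ip{h}{g}_\rho=\ip{g}{\Lambda g}_\rho=\sum_\lambda w_\lambda/\lambda$, shows that
\begin{equation}\label{eq:inverse}
\sum_\lambda w_\lambda\leq\sum_\lambda \frac{w_\lambda}{\lambda}\leq s .
\end{equation}

Let $\varphi(\lambda)=\max\{0,\,5-4/\lambda\}$, which vanishes for $\lambda\leq 4/5$. For $\lambda\in[4/5,1]$ we have $2\lambda^2\geq 32/25$ and
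\begin{equation}\label{eq:phi}
0\leq\varphi(\lambda)\leq 2\lambda^2-1\leq 1,
\end{equation}
because $(2\lambda^2-1)-(5-4/\lambda)=2(1-\lambda)^2(\lambda+2)/\lambda$. Bob's prediction is $Y=Y_F$ with
\begin{equation}\label{eq:F}
F=\sum_{\lambda\geq 4/5}\lambda^{-t}\varphi(\lambda)\,h_\lambda .
\end{equation}
By Lemma~\ref{lem:moments} and Eqs.~\eqref{eq:mass} and~\eqref{eq:inverse}, its correlation with $O$ is
\[
c:=\ip{h}{Y^{(1)}}_\rho=\sum_\lambda\varphi(\lambda)w_\lambda
\;\geq\;5\sum_\lambda w_\lambda-4\sum_\lambda\frac{w_\lambda}{\lambda}\;\geq\;s-5e .
\]
For the second moment, note that $\|F_j\|_\rho^2=\sum_{\lambda\geq4/5}\lambda^{-2j}\varphi(\lambda)^2w_\lambda$ and $F=F_t$. Then Eq.~\eqref{eq:second} gives
\begin{align*}
\Tr(\rho\,Y^{(2)})
&\leq\sum_{\lambda\geq4/5}\varphi(\lambda)^2w_\lambda\Big(\frac{K}{(2\lambda^2)^{t}}+\sum_{j\geq1}\frac{1}{(2\lambda^2)^{j}}\Big)\\
&\leq\eta\sum_\lambda w_\lambda+\sum_{\lambda\geq4/5}\frac{\varphi(\lambda)^2}{2\lambda^2-1}\,w_\lambda
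\;\leq\;\eta s+c,
\end{align*}
where we used Eqs.~\eqref{eq:inverse} and~\eqref{eq:phi}. By Eq.~\eqref{eq:error},
\[
\E(O-Y)^2\leq s-2c+(\eta s+c)=s-c+\eta s\leq 5e+\eta s .
\]
\end{proof}

The symmetry assumption is easy to remove.

\begin{theorem}\label{th:gen}
Let $\rho_{ABC}$ be any state and let $\eta>0$. There are POVMs $Q$ on $B$ and $Q'$ on $C$, determined by $\rho_{BC}$ and $\eta$, such that for every observable $O$ on~$A$:
\[
\mse(O|Q)+\mse(O|Q')\leq 5\big(\mse(O|B)+\mse(O|C)\big)+\eta\Tr(\rho_AO^2).
\]
\end{theorem}

\begin{proof}
Give both Bob and Charlie the space $B\oplus C$, and let them exchange their systems with probability~$1/2$. The new state is symmetric, and Alice and Bob now share $\frac12(\rho_{AB}\oplus\rho_{AC})$. Using a direct sum of the two optimal observables, Bob predicts $O$ with error $\frac12(\mse(O|B)+\mse(O|C))$. Take the POVM of Theorem~\ref{th:sym} for $\eta/2$, and let $Q$ and $Q'$ be its compressions to the two summands. The error of any function of the outcome is the average of its errors under $Q$ and~$Q'$.
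\end{proof}

We now pass from squared error to error probability. The number of possible answers plays no role.

\begin{corollary}\label{cor:answers}
Let $Q$ be as in Theorem~\ref{th:gen}. Take any POVMs on $A$, $B$ and $C$ with a common finite set of answers. Suppose Bob's answer differs from Alice's with probability $\eps_B$, and Charlie's with probability~$\eps_C$. Then some function of the outcome of $Q$ differs from Alice's answer with probability at most $10(\eps_B+\eps_C)+\eta$. For a symmetric state and the POVM of Theorem~\ref{th:sym}, the bound is $10\eps_B+\eta$.
\end{corollary}

\begin{proof}
Replace $A$ by a classical register holding Alice's answer. This does not change $\rho_{BC}$, so it does not change~$Q$. Let $O_a$ be the indicator of the answer~$a$, so that $\sum_a\Tr(\rho_AO_a^2)=1$. Bob can predict $O_a$ by the indicator that his own answer is~$a$. This gives $\sum_a\mse(O_a|B)\leq2\eps_B$, and likewise for Charlie. On the other hand, if $p(a|z)$ is the distribution of Alice's answer given the outcome $z$ of~$Q$, then
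\[
\sum_a\mse(O_a|Q)=\E_z\Big[1-\sum_ap(a|z)^2\Big]\geq\E_z\Big[1-\max_ap(a|z)\Big].
\]
The right-hand side is the error probability of guessing the most likely answer. Now sum Theorem~\ref{th:gen}, or Theorem~\ref{th:sym}, over~$a$.
\end{proof}

Given $n$ queries, Bob can therefore write down a whole string $y_1,\ldots,y_n$ from one outcome. Whichever query $i$ Alice then measures, $y_i$ matches her answer up to the error bound for that query.

\begin{remark}\label{rem:two}
The constant 5 cannot be replaced by anything below~2. Let $A$ consist of qubits, of total dimension $D$, maximally entangled with a system that goes to Bob or to Charlie with probability $1/2$ each. The other party gets an erasure flag. Every Pauli matrix $P\neq I$ has $\mse(P|B)=\mse(P|C)=1/2$. However, every state $\sigma$ of $A$ satisfies $\sum_{P\neq I}\Tr(\sigma P)^2\leq D-1$. So for any POVM $Q$, the average of $\mse(P|Q)$ over $P\neq I$ is at least $1-1/(D+1)$.
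\end{remark}

\section{Using multiplicative weights to find a worst-case measurement}\label{sec:alg}

Theorem~\ref{th:sym} refers to a state of three systems where~\cite{LdW} refers to a distribution on $2^n$ strings. This makes the minimax step small enough to carry out. We count exact arithmetic operations and diagonalizations of Hermitian matrices as single steps, and we allow arbitrary one- and two-qubit gates.

\begin{theorem}\label{th:alg}
Given $d\times d$ observables $A_1,\ldots,A_n$ of norm at most~1 and $\delta\in(0,1)$, we can construct in $\mathrm{poly}(n,d,1/\delta)$ steps a measurement with output $y\in\R^n$ such that for every state~$\sigma$:
\[
\E\Big[\frac1n\sum_{i=1}^n\big(y_i-\Tr(\sigma A_i)\big)^2\Big]\leq\frac9n\sum_{i=1}^n\Var_\sigma(A_i)+\delta .
\]
The measurement applies a randomly chosen circuit of $\mathrm{poly}(d,1/\delta)$ gates to one copy of $\sigma$, followed by $\mathrm{poly}(n,d,1/\delta)$ steps of classical computation.
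\end{theorem}

We use the regret bound of matrix multiplicative weights~\cite{AK}.

\begin{fact}\label{fact:mmw}
Let $T\geq\ln N$ and $\beta=\sqrt{(\ln N)/T}$. Let $G_1,\ldots,G_T$ be $N\times N$ matrices with $0\leq G_r\leq I$, and let $\tau_r$ be the state proportional to $\exp(\beta\sum_{r'<r}G_{r'})$. Then
\[
\lambda_{\max}\Big(\sum_rG_r\Big)\leq\sum_r\Tr(\tau_rG_r)+2\sqrt{T\ln N}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Assume $d\geq2$. For a measurement $M=\{M_y\}$ with outputs $y\in\R^n$, define an operator on two copies of the space:
\[
P(M)=\frac1n\sum_{i=1}^n\Big(\sum_y(A_i-y_iI)^2\otimes M_y-5\,(A_i\otimes I-I\otimes A_i)^2\Big).
\]
On three copies $A,B,C$, let $L(M)=\frac12(P(M)_{AB}+P(M)_{AC})$. This operator is affine in $M$, is invariant under exchanging $B$ and $C$, and satisfies $L(M)\geq-20I$. With $b_i=\Tr(\sigma A_i)$ we have
\[
\Tr\big(\sigma^{\otimes3}L(M)\big)=\frac1n\sum_{i=1}^n\Big(\Var_\sigma(A_i)+\E(y_i-b_i)^2-10\Var_\sigma(A_i)\Big).
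\]
So it suffices to find $M$ with $L(M)\leq\delta I$.

Put $\eta=\delta/100$. We first describe a response to any state $\tau$ on $ABC$ that is symmetric in $B$ and~$C$. Let $\tilde\tau=(1-\eta)\tau+\eta I/d^3$. Let $M_\tau$ be the tree measurement for $\tilde\tau$ and~$\eta$, where $y_i$ is the estimator of Eq.~\eqref{eq:F} for $O=A_i$. Bob could have predicted $A_i$ by measuring $A_i$, so the proof of Theorem~\ref{th:sym} gives $\Tr(\tilde\tau L(M_\tau))\leq\eta$. Together with $L(M_\tau)\geq-20I$ and $\tilde\tau\geq\eta I/d^3$, this implies
\[
\Tr(\tau L(M_\tau))\leq\frac{21\eta}{1-\eta}\leq\frac\delta2,
\qquad
0\leq L(M_\tau)+20I\leq W I,\quad\mbox{where } W=\frac{21d^3}{\eta}.
\]

This response is cheap. The marginal of $\tilde\tau$ on $B$ is at least $\eta I/d$, so $K\leq2d^2/\eta$. Since $(32/25)^3>2$, the tree has at most $2(K/\eta)^3$ leaves. The splitter has $2d$ Kraus operators, so it is an isometry on $O(\log d)$ qubits followed by a partial trace, and it can be compiled into $\mathrm{poly}(d)$ gates. The estimators are found by diagonalizing $\Lambda$, which acts on a space of dimension~$d^2$. The operator $L(M_\tau)$ depends only on the moment operators of the $y_i$, and Eq.~\eqref{eq:moments} computes these without listing the outcomes.

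Now apply Fact~\ref{fact:mmw} with $N=d^3$, with $T=\lceil16W^2(\ln N)/\delta^2\rceil$, and with $G_r=(L(M_{\tau_r})+20I)/W$. Each $\tau_r$ is symmetric in $B$ and $C$, because the earlier $G_{r'}$ are. Let $M$ choose $r\in[T]$ uniformly and apply $M_{\tau_r}$. Then
\[
\lambda_{\max}(L(M))\leq\frac\delta2+2W\sqrt{\frac{\ln N}{T}}\leq\delta .
\]
\end{proof}

For random access codes we get the following. The algorithm needs neither the encoded states nor the set of encoded strings.

\begin{corollary}\label{cor:qrac}
Let $p>1/2$ and $\delta\in(0,1)$. Given $n$ two-outcome POVMs $\{M_{i,0},M_{i,1}\}$ in dimension~$d$, we can construct in $\mathrm{poly}(n,d,1/\delta)$ steps a measurement with the following property. For every string $x$ and every state $\rho_x$ with $\Tr(M_{i,x_i}\rho_x)\geq p$ for all~$i$, its output has expected Hamming distance at most
\[
\frac{36p(1-p)+\delta}{(2p-1)^2}\;n
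\]
from~$x$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:alg} to $A_i=M_{i,0}-M_{i,1}$, and decode bit $i$ from the sign of~$y_i$. The mean $b_i$ of $A_i$ has sign $(-1)^{x_i}$ and absolute value at least $2p-1$. So the variance is at most $4p(1-p)$, and a wrong sign contributes at least $(2p-1)^2$ to $(y_i-b_i)^2$.
\end{proof}

If all $2^n$ strings are encoded and $p$ is constant, then $d=2^{\Omega(n)}$ by Nayak's bound~\cite{ANTV}, and the running time is still exponential in~$n$. The saving comes when $d$ is much smaller, as happens when only some strings are encoded.

The same three copies determine the best additive uncertainty relation for a list of observables, up to a constant factor, by one eigenvalue computation.

\begin{corollary}\label{cor:unc}
For observables $A_1,\ldots,A_n$, let $U=\min_\sigma\sum_i\Var_\sigma(A_i)$, and let $\mu$ be the least eigenvalue of
\[
\frac14\sum_{i=1}^n\Big((A_i\otimes I\otimes I-I\otimes A_i\otimes I)^2+(A_i\otimes I\otimes I-I\otimes I\otimes A_i)^2\Big).
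\]
Then $\mu\leq U\leq10\mu$.
\end{corollary}

\begin{proof}
The states $\sigma^{\otimes3}$ show that $\mu\leq U$. Conversely, in a ground state we have $\sum_i(\mse(A_i|B)+\mse(A_i|C))\leq4\mu$. For any POVM $Q$, the sum $\sum_i\mse(A_i|Q)$ is an average of total variances, so it is at least~$U$. Theorem~\ref{th:gen} with $\eta\to0$ now gives $2U\leq20\mu$.
\end{proof}

\section{A de Finetti theorem for product observables}\label{sec:definetti}

In a permutation-invariant state, the average of an observable over one block of systems is close to its average over any other block. Three blocks can therefore play the roles of Alice, Bob and Charlie.

\begin{theorem}\label{th:definetti}
Let $k\geq6$, and let $\rho$ be a state on $R\,B_1\cdots B_k$ that is invariant under permutations of the~$B_j$. There are a random variable $z$ and states $\alpha_z$ on $R$ and $\sigma_z$ on $B_1$ such that for all observables $O,O'$ of norm at most~1 on the respective systems:
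\begin{align}
\big|\Tr\big((\rho_{B_1B_2}-\E_z[\sigma_z\otimes\sigma_z])(O\otimes O')\big)\big|&\leq\frac{42}{k-5},\label{eq:df1}\\
\big|\Tr\big((\rho_{RB_1}-\E_z[\alpha_z\otimes\sigma_z])(O\otimes O')\big)\big|&\leq\sqrt{\frac{39}{k-2}}.\label{eq:df2}
\end{align}
\end{theorem}

\begin{proof}
Let $\ell=\lfloor k/3\rfloor$, and take three disjoint blocks of $\ell$ of the $B_j$, the first containing $B_1$ and~$B_2$. For an observable $O$ on one $B_j$ with $\|O\|\leq1$, write $O_{[1]}$ and $O_{[2]}$ for its averages over the first two blocks. Let $a=\Tr(\rho_{B_1}O^2)$ and $c=\Tr(\rho_{B_1B_2}(O\otimes O))$. The square of the sum of $O$ over all $k$ systems has nonnegative expectation, so $c\geq-a/(k-1)$. Hence
\[
\E(O_{[1]}-O_{[2]})^2=\frac{2(a-c)}{\ell}\leq\frac{2}{\ell}\cdot\frac{k}{k-1}\leq\frac{12}{5\ell}.
\]
Apply Theorem~\ref{th:sym} to the three blocks with $\eta=1/\ell$, and let $z$ be the outcome of measuring the second block. Write $\Var_z$ and $\Cov_z$ for variances and covariances given~$z$. For every such $O$ we get
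\begin{equation}\label{eq:block}
\E_z\Var_z(O_{[1]})\leq13/\ell .
\end{equation}
Given $z$, the state of $R$ and the first block is still invariant under permutations of that block. Let $\alpha_z$ and $\sigma_z$ be its marginals on $R$ and~$B_1$.

The trace in Eq.~\eqref{eq:df2} equals $\E_z\Cov_z(O,O'_{[1]})$. By Cauchy--Schwarz and Eq.~\eqref{eq:block}, its absolute value is at most $\sqrt{13/\ell}\leq\sqrt{39/(k-2)}$.

Let $\Delta(O,O')$ denote the trace in Eq.~\eqref{eq:df1}. It is a symmetric bilinear form, and expanding the variance of the block average gives
\[
\ell\,\E_z\Var_z(O_{[1]})=\E_z\Var_{\sigma_z}(O)+(\ell-1)\Delta(O,O).
\]
So $-1\leq(\ell-1)\Delta(O,O)\leq13$ whenever $\|O\|\leq1$. The observables $u=(O+O')/2$ and $v=(O-O')/2$ have norm at most~1, and $\Delta(O,O')=\Delta(u,u)-\Delta(v,v)$. Hence $|\Delta(O,O')|\leq14/(\ell-1)\leq42/(k-5)$.
\end{proof}

The rate in Eq.~\eqref{eq:df1} is optimal up to the constant. A uniformly random balanced string of $k$ signs has pair correlation $-1/(k-1)$, while every mixture of i.i.d.\ signs has nonnegative pair correlation.

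By linearity, Eq.~\eqref{eq:df1} extends to any pair interaction $\sum_ic_i\,O_i\otimes O_i'$ with $\sum_i|c_i|\leq1$ and factors of norm at most~1. If all ordered pairs of $k$ particles interact in this way, then the ground energy per pair is within $O(1/k)$ of that of the best i.i.d.\ state. This holds for any number of terms and any local dimension.

\section{Converting entangled strategies to classical ones}\label{sec:games}

In a two-player game $G$, a referee samples questions $(s,t)$, receives answers $a,b$ from a finite set, and accepts according to a predicate $V(s,t,a,b)$. We take the two question sets to be disjoint. Let $\mathrm{val}(G)$ be the best acceptance probability of classical players. Let $\mathrm{val}^*$ denote the supremum for players who share a finite-dimensional entangled state.

The following three-player game $G'$ is essentially that of~\cite{KKMTV}. The referee samples $(s,t)$ as in $G$ and picks $u\in\{s,t\}$ uniformly. He sends $s,t,u$ to the three players in a uniformly random order. He accepts if the answers to $s$ and $t$ satisfy $V$, and the answer to $u$ equals the answer to the question that it copies.

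\begin{theorem}\label{th:games}
For every two-player game $G$,
\[
1-\mathrm{val}^*(G')\;\leq\;1-\mathrm{val}(G)\;\leq\;21\,\big(1-\mathrm{val}^*(G')\big).
\]
\end{theorem}

\begin{proof}
For the first inequality, let all three players follow one optimal deterministic strategy for~$G$.

For the second, take an entangled strategy for $G'$ with rejection probability~$\eps$. We may assume that its state $\rho_{ABC}$ is permutation-invariant and that all players use the same POVM on each question. To arrange this, give each player the direct sum of the three spaces, and distribute the three original systems in a uniformly random order. The acceptance probability does not change, since $G'$ is invariant under permuting the players.

Let $\eps_q$ be the probability that two given players answer differently when both are asked~$q$. Let $\eps_V$ be the probability that $V$ fails when two given players are asked a random pair $(s,t)$. Neither depends on what the remaining player does. Each of the two events causes rejection in $G'$, so
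\[
\eps_V\leq\eps\qquad\mbox{and}\qquad\E_{(s,t)}[\eps_s+\eps_t]\leq2\eps .
\]
Let $z$ be the outcome of the POVM of Theorem~\ref{th:sym} on~$B$. By Corollary~\ref{cor:answers}, for every question $q$ there is a function $y_q(z)$ that differs from Alice's answer to $q$ with probability at most $10\eps_q+\eta$. The state is also symmetric in $A$ and~$C$, so $y_q(z)$ predicts Charlie's answer to $q$ equally well.

Classical players for $G$ use $z$ as shared randomness and answer $y_s(z)$ and $y_t(z)$. To analyze them, consider the experiment in which Alice answers $s$, Charlie answers $t$, and Bob measures~$z$. These three measurements act on different systems, so their outcomes have a joint distribution. The classical players lose only if $V$ fails on the answers of Alice and Charlie, or one of the two predictions is wrong. By the union bound,
\[
1-\mathrm{val}(G)\leq\eps_V+10\,\E_{(s,t)}[\eps_s+\eps_t]+2\eta\leq21\eps+2\eta .
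\]
Let $\eta\to0$, and take the infimum of $\eps$ over all strategies.
\end{proof}

We combine this with two classical results. By the PCP theorem~\cite{AS,ALMSS}, there is a constant $c>0$ for which it is NP-hard to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\leq1-c$, for explicitly given two-player games with a constant number of answers. By~\cite{BFL,FL}, every language in NEXP has a two-prover one-round proof system with perfect completeness and soundness error at most~$1/2$. The map from $G$ to $G'$ is efficient in both settings and keeps the answer set.

\begin{corollary}
For some constant $c'>0$, it is NP-hard to distinguish $\mathrm{val}^*=1$ from $\mathrm{val}^*\leq1-c'$, for explicitly given three-player games with a constant number of answers. Every language in NEXP has a three-prover one-round proof system with perfect completeness and soundness error at most $41/42$ against entangled provers. In both cases honest players need no entanglement.
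\end{corollary}

\section{Open problems}

The best constant in Theorem~\ref{th:sym} lies between 2 and~5, by Remark~\ref{rem:two}. The PGM also loses a factor~2 when Alice's system is classical~\cite{MLW}, and it would be interesting to know whether 2 is the answer in general.

The running time in Theorem~\ref{th:alg} is polynomial in the dimension, because the splitter is built from $\omega^{1/2}$ and $\rho^{-1/2}$. Suppose instead that the $n$ decoders of a QRAC are given as small circuits, and that their error is a small constant. Can most of the bits be recovered from one copy in time polynomial in $n$ and the circuit size? Our method does not settle this. A negative answer would give codes that are obfuscated against efficient measurements, although by~\cite{LdW} they cannot be obfuscated against all measurements.

\begin{thebibliography}{99}

\bibitem{ANTV}
A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani.
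Dense quantum coding and quantum finite automata.
\emph{Journal of the ACM}, 49(4):496--511, 2002.

\bibitem{AK}
S.~Arora and S.~Kale.
A combinatorial, primal-dual approach to semidefinite programs.
\emph{Journal of the ACM}, 63(2), 2016.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3), 1998.

\bibitem{AS}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: a new characterization of NP.
\emph{Journal of the ACM}, 45(1), 1998.

\bibitem{BFL}
L.~Babai, L.~Fortnow, and C.~Lund.
Non-deterministic exponential time has two-prover interactive protocols.
\emph{Computational Complexity}, 1, 1991.

\bibitem{BK}
H.~Barnum and E.~Knill.
Reversing quantum dynamics with near-optimal quantum and classical fidelity.
\emph{Journal of Mathematical Physics}, 43:2097--2106, 2002.

\bibitem{BCY}
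F.~Brand\~ao, M.~Christandl, and J.~Yard.
Faithful squashed entanglement.
\emph{Communications in Mathematical Physics}, 306, 2011.

\bibitem{BH}
F.~Brand\~ao and A.~Harrow.
Quantum de Finetti theorems under local measurements with applications.
\emph{Communications in Mathematical Physics}, 353, 2017.

\bibitem{CKMR}
M.~Christandl, R.~K\"onig, G.~Mitchison, and R.~Renner.
One-and-a-half quantum de Finetti theorems.
\emph{Communications in Mathematical Physics}, 273, 2007.

\bibitem{EKPS}
W.~Evans, C.~Kenyon, Y.~Peres, and L.~Schulman.
Broadcasting on trees and the Ising model.
\emph{Annals of Applied Probability}, 10(2), 2000.

\bibitem{FL}
U.~Feige and L.~Lov\'asz.
Two-prover one-round proof systems: their power and their problems.
In \emph{Proceedings of 24th ACM STOC}, 1992.

\bibitem{FC}
B.~Fert\'e and X.~Cao.
Solvable model of quantum-Darwinism-encoding transitions.
\emph{Physical Review Letters}, 132, 2024.

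\bibitem{GPSTW}
S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright.
Pretty good shadow tomography.
arXiv:2610.06781, 2026.

\bibitem{IV}
T.~Ito and T.~Vidick.
A multi-prover interactive proof for NEXP sound against entangled provers.
In \emph{Proceedings of 53rd IEEE FOCS}, 2012.

\bibitem{JNVWY}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen.
Quantum soundness of the classical low individual degree test.
arXiv:2009.12982, 2020.

\bibitem{KKMTV}
J.~Kempe, H.~Kobayashi, K.~Matsumoto, B.~Toner, and T.~Vidick.
Entangled games are hard to approximate.
\emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem{KS}
H.~Kesten and B.~Stigum.
Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
\emph{Annals of Mathematical Statistics}, 37, 1966.

\bibitem{Li}
D.~Li.
The one and the many: polynomial-time shadow tomography.
arXiv:2612.32995, 2026.

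\bibitem{LW}
K.~Li and A.~Winter.
Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps.
\emph{Foundations of Physics}, 48, 2018.

\bibitem{LdW}
H.-H.~Lin and R.~de~Wolf.
Getting almost all the bits from a quantum random access code.
arXiv:2506.01903, 2025.

\bibitem{MLW}
H.~Mishra, L.~Lami, and M.~Wilde.
Near-optimal performance of square-root measurement for general score functions and quantum ensembles.
arXiv:2505.20447, 2025.

\bibitem{Personick}
S.~Personick.
Application of quantum estimation theory to analog communication over quantum channels.
\emph{IEEE Transactions on Information Theory}, 17(3), 1971.

\bibitem{Petz}
D.~Petz.
Sufficient subalgebras and the relative entropy of states of a von Neumann algebra.
\emph{Communications in Mathematical Physics}, 105, 1986.

\bibitem{Vidick}
T.~Vidick.
Three-player entangled XOR games are NP-hard to approximate.
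\emph{SIAM Journal on Computing}, 45(3), 2016.

\end{thebibliography}

\end{document}
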